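# Inexact Restoration for Nonsmooth Objective Functions and the Evaluation Cost of Known Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a Lipschitz objective function are needed to find a $(\delta,\varepsilon)$-KKT point, in the sense of Goldstein, when the feasible set is known and work on the constraints is not counted. A randomized inexact restoration method needs $O(\delta^{-1}\varepsilon^{-4})$ gradients, or $O(n\delta^{-1}\varepsilon^{-4})$ function values, on every closed subset of $\mathbb R^n$ (for $\delta\le1$). The bounds involve neither curvature nor constraint qualifications. We prove that, among bounds independent of the dimension, the exponent $4$ is optimal, although it is $3$ for convex feasible sets. The lower bound holds in high dimension for all randomized algorithms with exact local information, and for quadratic constraints that satisfy LICQ. In an explicit range of the parameters it matches the gradient bound in all of them, up to one logarithm.

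**Key words.** inexact restoration, derivative-free optimization, nonsmooth optimization, evaluation complexity, lower bounds

**AMS subject classifications.** 65K05, 90C30, 90C56, 90C60

## 1. Introduction

This paper concerns problems in which the objective function $f$ is an expensive black box and the feasible set is completely known. Bueno, Friedlander, Martínez, and Sobral [1] argued that, in this situation, the difficulty of the constraints should not be paid for in objective evaluations. They used inexact restoration (IR) [14], which improves feasibility in a phase that never calls $f$. They proved convergence to KKT points for smooth $f$ under a constraint qualification. They also observed that curved or degenerate constraints still increase their evaluation counts, and they proposed nonsmooth objectives as a subject for research.

We answer the question behind these remarks. *If $f$ is only Lipschitz and work on the constraints is free, how many additional objective evaluations can the constraints force?*

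For Lipschitz functions, the standard target is $(\delta,\varepsilon)$-stationarity in the sense of Goldstein [8, 18]. Let $L$ be the Lipschitz constant and $\Delta$ the initial optimality gap. Without constraints, randomized methods need $O(\Delta L^2\delta^{-1}\varepsilon^{-3})$ gradients [5, 6, 18], or $O(n)$ times as many function values [11]. Kornowski [10] recently proved that the gradient bound is optimal. Buzaglo and Kornowski [2] recover the unconstrained rate under convex constraints. Deterministic methods need exponentially many evaluations [7].

The same exponents have been obtained for some nonconvex constraints. Grimmer and Jia [9] relax the constraint gradients as well as those of $f$, and they need a quantitative constraint qualification to reach KKT points. That qualification fails for an equality written as two inequalities. The Riemannian bounds of [16] use an intrinsic notion of stationarity and depend on curvature. In a different direction, [19] shows that a known polytope can remove the benefit of higher-order smoothness.

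We show that the exponent $3$ does not extend to general nonconvex constraints, and we find the correct one.

1. For every closed feasible set and $\varepsilon\le L$, an IR method started at a feasible point succeeds with probability $3/4$ after
$$O\left(\frac{L^4}{\varepsilon^4}\Big(1+\frac{\Delta}{L\delta}\Big)\right)$$
gradient evaluations, or $O(n)$ times as many function values (Theorem 4.1).

2. Suppose that $\varepsilon/L$ is small enough and $\Delta/(\varepsilon\delta)$ is large enough. Then there is a compact set, defined by linear and quadratic constraints satisfying LICQ, on which every randomized algorithm with exact local information needs
$$\Omega\left(\frac{L^4}{\varepsilon^4}\min\Big\{1+\frac{\Delta}{L\delta\log(L/\varepsilon)},\ \frac{L^2}{\varepsilon^2}\Big\}\right)$$
evaluations in the worst case (Theorem 6.1). The set depends on the parameters, and its dimension is polynomial in $L/\varepsilon$.

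Thus, for fixed $L,\Delta,\delta$, the dimension-free complexity is $\Theta(\varepsilon^{-4})$. Known constraints can cost one more power of $1/\varepsilon$, and they never cost more. Under the hypotheses of item 2, the two bounds differ by a factor $O(\log(L/\varepsilon))$ whenever $\Delta\le L^3\delta/\varepsilon^2$.

The algorithm combines the online-learning technique of [5], the smoothing of [11, 12], and majorization of the squared distance [4, 13]. The lower bound is the main result. It borrows hidden coordinates with small offsets from [15] and the idea of a chain from [3]. Its new ingredient is a system of constraints that prevents an average of nearby gradients from mixing different positions along the chain.

Section 2 contains the definitions. The algorithm is stated in section 3 and analyzed in section 4. The hard problems are built in section 5, and the lower bound is proved in section 6. Section 7 lists what remains open.

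**Notation.** $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices). $\mathbb B(x,\delta)$ is a closed ball, and $P_D$ is the projection on a closed convex set $D$. We write $\operatorname{clip}(u;\alpha,\alpha')=\max\{\alpha,\min\{u,\alpha'\}\}$. The letter $C$ denotes absolute constants.

## 2. Preliminary background

We consider the problem
$$\text{Minimize } f(x)\ \text{ subject to } x\in X \tag{2.1}$$
under the following assumption.

**Assumption A1.** The set $X\subseteq\mathbb R^n$ is closed and $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz. A point $x^0\in X$ with $f(x^0)-\inf_Xf\le\Delta$ is given. The tolerances satisfy $\delta>0$ and $0<\varepsilon\le L$.

The Goldstein subdifferential $\partial_\delta f(y)$ is the convex hull of the Clarke subdifferentials of $f$ at the points of $\mathbb B(y,\delta)$. Let $N_X(y)$ be the polar of the tangent cone of $X$ at $y$. We call $y\in X$ a *$(\delta,\varepsilon)$-KKT point* if
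$$\operatorname{res}_\delta(y):=\operatorname{dist}\big(0,\ \partial_\delta f(y)+N_X(y)\big)\le\varepsilon .$$
For smooth constraints whose active gradients are linearly independent (LICQ), $N_X(y)$ is the usual cone of multiplier combinations. The definition is then the approximate KKT condition, with $\nabla f(y)$ replaced by an average of nearby gradients.

A *local oracle* returns, at any $x\in\mathbb R^n$, information determined by the germ of $f$ at $x$. This includes the value, the subdifferential, and all derivatives that exist. An algorithm knows $X,x^0,L,\Delta,\delta,\varepsilon$, and only oracle calls are counted.

Put $\beta=\varepsilon\delta/(16L)$, and let $f_\beta(x)$ be the mean of $f$ over $\mathbb B(x,\beta)$. The function $f_\beta$ is $C^1$ and $L$-Lipschitz, $|f_\beta-f|\le L\beta$, and $\nabla f_\beta(x)\in\partial_\beta f(x)$ [12, Theorem 3.1]. We use a random estimator $\hat g$ such that
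$$\mathbb E\,\hat g(x)=\nabla f_\beta(x),\qquad \mathbb E\|\hat g(x)\|^2\le\Gamma^2 .$$
There are two choices.

- The gradient of $f$ at a uniform point of $\mathbb B(x,\beta)$, with $\Gamma=L$.
- The vector $\frac n{2\beta}\big(f(x+\beta e)-f(x-\beta e)\big)e$, where $e$ is uniform on the unit sphere, with $\Gamma=7\sqrt n\,L$ [11, Lemma 7].

## 3. IR algorithm

The optimization phase is the following version of the method of [5].

**Algorithm 1.** *The data are a point $z$, a vector $v$ with $\|v\|\le L$, a closed convex set $D$ with $0\in D\subseteq\mathbb B(0,\eta)$, and an integer $T$.*

Set $u_0=z$, $d_1=0$, and $\alpha=\eta/(2\Gamma\sqrt T)$. For $t=1,\dots,T$, set $u_t=u_{t-1}+d_t/T$, draw $\zeta_t$ uniformly on the segment $[u_{t-1},u_t]$, and compute
$$g_t=\hat g(\zeta_t)+v,\qquad d_{t+1}=P_D(d_t-\alpha g_t).$$
Return $z^+=u_T$ and $\bar g=\frac1T\sum_tg_t$.

The main algorithm is the next one.

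**Algorithm 2.** *Set*
$$\mu=\frac{2L}\delta,\qquad T=\Big\lceil\frac{(48\Gamma)^2}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{16(\Delta+L\delta)}{\beta\varepsilon}\Big\rceil,\qquad y^{-1}=x^0 .$$
*For $k=0,\dots,K-1$, perform the following steps.*

**Step 1.** *Restoration.* Find $y^k\in X$ such that
$$\|x^k-y^k\|\le\|x^k-y^{k-1}\|,\qquad \operatorname{dist}\big(\mu(x^k-y^k),N_X(y^k)\big)\le\varepsilon/16. \tag{3.1}$$
Let $z^k$ be the projection of $x^k$ on $\mathbb B(y^k,\delta/2)$, and put $v^k=\mu(z^k-y^k)$.

**Step 2.** *Optimization.* Run Algorithm 1 with $z^k$, $v^k$, $D=\mathbb B(0,\beta)$, and $\eta=\beta$. Call its results $x^{k+1}$ and $\bar g^k$.

*At the end, return $y^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.*

*Remarks.*

1. Step 1 does not evaluate $f$. It is always possible, since a point of $X$ nearest to $x^k$ satisfies (3.1). Global minimization is not required: an approximate stationary point of $\|x^k-y\|^2$ on $X$, reached by descent from $y^{k-1}$, is enough. Any measurable rule may be used.
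2. The restoration is inexact, because the iterate is only brought within distance $\delta/2$ of $X$. The remaining infeasibility provides the multiplier term $v^k$, and $\|v^k\|\le L$.
3. Unlike the method of [1], Step 2 does not linearize the constraints. This is why their curvature plays no role.

## 4. Convergence

**Lemma 4.1.** *Assume A1. In Algorithm 1 we have $z^+-z\in D$ and*
$$\mathbb E\big[f_\beta(z^+)-f_\beta(z)+\langle v,z^+-z\rangle\big]\le\mathbb E\min_{d\in D}\langle\bar g,d\rangle+\frac{2\eta\Gamma}{\sqrt T}.$$

*Proof.* The vector $z^+-z$ is the mean of the $d_t$, so it lies in $D$. Integrating along the segments shows that the left-hand side equals $\frac1T\mathbb E\sum_t\langle g_t,d_t\rangle$. Since projections are nonexpansive, for all $d\in D$,
$$2\alpha\langle g_t,d_t-d\rangle\le\|d_t-d\|^2-\|d_{t+1}-d\|^2+\alpha^2\|g_t\|^2 .$$
Summing over $t$ gives
$$\frac1T\sum_t\langle g_t,d_t\rangle\le\min_{d\in D}\langle\bar g,d\rangle+\frac{\eta^2}{2\alpha T}+\frac\alpha{2T}\sum_t\|g_t\|^2 .$$
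Take expectations and use $\mathbb E\|g_t\|^2\le4\Gamma^2$. ∎

**Theorem 4.1.** *Assume A1. With probability at least $3/4$, Algorithm 2 returns a $(\delta,\varepsilon)$-KKT point. It uses at most*
$$C\,\frac{L^4}{\varepsilon^4}\Big(1+\frac{\Delta}{L\delta}\Big)$$
*gradients or, with the second estimator, at most $n$ times this number of function values. All evaluations take place within distance $\delta$ of $X$.*

*Proof.* Let $\Psi(x,y)=f_\beta(x)+\frac\mu2\|x-y\|^2$. If $\ell=\|x^k-y^k\|>\delta/2$, then
$$\Psi(z^k,y^k)-\Psi(x^k,y^k)\le L(\ell-\delta/2)-\frac L\delta(\ell^2-\delta^2/4)\le0 .$$
Otherwise $z^k=x^k$. Hence, by (3.1), $\Psi(z^k,y^k)\le\Psi(x^k,y^{k-1})$. Expanding the square at $z^k$ and applying Lemma 4.1, with $\mu\beta/2=\varepsilon/16$, we obtain
$$\mathbb E\,\Psi(x^{k+1},y^k)\le\mathbb E\,\Psi(x^k,y^{k-1})-\beta\Big(\mathbb E\|\bar g^k\|-\frac{2\Gamma}{\sqrt T}-\frac\varepsilon{16}\Big). \tag{4.1}$$
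For $y\in X$ we have $\Psi(x,y)\ge\inf_Xf-L\beta-L^2/(2\mu)$. Also $\Psi(x^0,x^0)\le f(x^0)+L\beta$. So the total decrease of $\Psi$ is at most $\Delta+L\delta$.

The balls $\mathbb B(\zeta_t,\beta)$ of iteration $k$ lie in $\mathbb B(y^k,\delta)$, because $\delta/2+2\beta\le\delta$. Thus $\frac1T\sum_t\nabla f_\beta(\zeta_t)\in\partial_\delta f(y^k)$. This vector differs from $\bar g^k-v^k$ by a mean of $T$ martingale differences, whose expected norm is at most $\Gamma/\sqrt T$.

Since $N_X(y^k)$ is a cone, (3.1) gives $\operatorname{dist}(v^k,N_X(y^k))\le\varepsilon/16$. Therefore
$$\mathbb E\operatorname{res}_\delta(y^k)\le\mathbb E\|\bar g^k\|+\Gamma/\sqrt T+\varepsilon/16 .$$
Summing (4.1) now yields
$$\frac1K\sum_k\mathbb E\operatorname{res}_\delta(y^k)\le\frac{\Delta+L\delta}{K\beta}+\frac{3\Gamma}{\sqrt T}+\frac\varepsilon8\le\frac\varepsilon4 .$$
Markov's inequality gives the probability bound. The estimator is called $KT$ times. ∎

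For comparison, we check that convex sets admit the unconstrained rate under the present definition (compare [2]).

**Proposition 4.1.** *If A1 holds and $X$ is convex, then $C(L/\varepsilon)^2(1+\Delta/(\varepsilon\delta))$ gradients suffice to find a $(\delta,\varepsilon)$-KKT point with probability at least $3/4$.*

*Proof.* Starting at $x^0$, iterate Algorithm 1 with $v=0$, $\eta=\delta/4$, $D=(X-z)\cap\mathbb B(0,\eta)$, and $T=\lceil(16L/\varepsilon)^2\rceil$. Perform $\lceil32(1+\Delta/(\varepsilon\delta))\rceil$ iterations and choose one at random. By Lemma 4.1, its gap $\gamma=-\min_D\langle\bar g,d\rangle\ge0$ has mean at most $\varepsilon\delta/16$. So $\gamma<\varepsilon\eta$ with probability at least $3/4$.

In that case a minimizer $d^*$ of $\langle\bar g,d\rangle+\varepsilon\|d\|$ on $D$ satisfies $\|d^*\|<\eta$. Hence $y=z+d^*$ satisfies $\operatorname{dist}(-\bar g,N_X(y))\le\varepsilon$. Moreover, $\bar g\in\partial_\delta f(y)$. ∎

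## 5. Hard problems

The notation of this section and the next is independent of that of sections 3 and 4. We use units in which $\delta$ is an integer $m\ge3$ and $\varepsilon$ is a small absolute constant $\varepsilon_0\le1/2$, to be fixed in Lemma 6.4. Until it is fixed, the constants $C$ do not depend on $\varepsilon_0$.

The problem has $S\le m$ *stages*, each made of $m$ *blocks*. Each block contains a *lock*, which takes $m$ oracle calls to discover, and a *latch*. The latch forces almost all the gradients in a KKT certificate to come from points at which the block is solved.

Let $N$ be a large integer, and put
$$B=\lceil\varepsilon_0^{-1}m^{3/2}\log m\rceil+\tfrac12,\qquad M=2000B,\qquad Q=8M .$$

### 5.1. Constraints

The variables of a block are the lock $z\in\mathbb R^{3m\times N}$ and the latch $\omega=(r,w,Y)\in\mathbb R\times\mathbb R^N\times\mathbb R^{N\times N}$. They satisfy
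$$z\ge0,\quad\|z\|^2\le4Q^2,\qquad w\ge0,\quad\|w\|^2=r^2,\quad rY=ww^T,\quad1\le r\le200m. \tag{5.1}$$
The blocks of each stage are coupled by the constraint
$$r_1+\dots+r_m\le B. \tag{5.2}$$
These conditions define a compact set $X_0$. The initial point $x^0$ has $z=0$, $r=1$, $w=e_1$, and $Y=e_1e_1^T$ in every block. At a feasible point, a direction in one block is called *admissible* if it satisfies the linearizations of the active constraints in (5.1).

### 5.2. Objective function

Each block has hidden indices $\pi_1,\dots,\pi_{3m},\sigma\in\{1,\dots,N\}$. The set $X_0$ does not depend on them.

Let $\hat z$ be the projection of $z$ on $\mathbb B(0,3Q)$. Define $\xi_l=\sqrt m\,\hat z_{l\pi_l}+l/(4m)$ for $l=1,\dots,3m$, and sort these numbers as $\xi_{(1)}\le\dots\le\xi_{(3m)}$. Put
$$b=\frac1m\sum_{l=m+1}^{2m}\xi_{(l)},\qquad a=\operatorname{clip}(\xi_{(2m)};\,b-1,\,b+1).$$

Let $Y^\sigma$ be $Y$ without its row and column $\sigma$. Put
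$$\nu=\sqrt{1+\|w\|^2+\|Y\|^2},\qquad s=w_\sigma+Y_{\sigma\sigma},\qquad c=\max\{0,\,40s-\nu\},\qquad p=b+c,$$
$$O=2\sqrt{1+\|Y^\sigma\|^2}+2Y_{\sigma\sigma}-w_\sigma,\qquad\psi(b)=\max\{b-1,\min\{0,b+1\}\},$$
$$G=\max\{\,O,\ \ 3\nu+21-\psi(b)-c\,\}-r. \tag{5.3}$$
The number $p$ measures the progress of the block. We call the two arguments in (5.3) *open* and *closed*. By the Cauchy–Schwarz inequality, $|O|\le3\nu$. Since $\psi(b)\le b+1$, it follows that
$$p\ge20\ \text{ whenever the open argument is active.} \tag{5.4}$$

For a stage with blocks $j=1,\dots,m$, define
$$H_k=\sum_{j=1}^k\big(10-\operatorname{clip}(p_j;-2,20)\big)-\operatorname{clip}(a_{k+1};-3,3),\qquad\Phi=\min_{0\le k<m}H_k+\sum_{j=1}^mG_j .$$
Write $\Phi^i$ for this function in stage $i$, and $p^i$ for the progress of the last block of that stage. Let $M_i=2M$ for $i<S$, and $M_S=200m$. The objective function is $F=\min_{1\le i\le S}F_i$, where
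$$F_i=\sum_{i'<i}\big(M-\min\{p^{i'},2M\}\big)+\operatorname{clip}\big(\Phi^i;-\tfrac M8,\tfrac M8\big)-\tfrac14\operatorname{clip}(p^i;1,M_i). \tag{5.5}$$

**Lemma 5.1.** *LICQ holds at every point of $X_0$. The function $F$ is $200\sqrt m$-Lipschitz, and*
$$F(x^0)-\min_{X_0}F\le(S-1)M+90m .$$
*On $X_0$ we have $b\ge0$ and $0\le G\le26r$ in every block. Within distance $m$ of $X_0$ we have $|\Phi^i|<M/8$.*

*Proof.* Consider a vanishing linear combination of active constraint gradients. Its $Y$-components show that the coefficients of the equations $rY=ww^T$ are zero. A positive coordinate of $w$ then shows that the coefficient of $\|w\|^2=r^2$ is zero, and so are those of the bounds on $w$. The constraints on $z$ are treated in the same way. If (5.2) is active, some $r_j$ is not an integer and hence is not at a bound. Thus the remaining coefficients vanish too.

The functions $b,a,c,p,G$ have Lipschitz constants $1,\sqrt m,58,59,63$. Different blocks use different variables. So $\Phi$ is $123\sqrt m$-Lipschitz, and $F_i$ has Lipschitz constant $59\sqrt S+123\sqrt m+15\le200\sqrt m$.

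On $X_0$, the bound $z\ge0$ gives $b\ge0$. With $\tau=w_\sigma/r\in[0,1]$ we have $\|Y^\sigma\|=r(1-\tau^2)$ and $Y_{\sigma\sigma}=r\tau^2$. Hence
$$0\le r(1-\tau)\le O-r\le G\le3\nu+21-r\le26r .$$
Since $|H_k|\le12m$, within distance $m$ of $X_0$ we get $|\Phi|\le26B+12m+123m^{3/2}<M/8$. Finally, $F\ge-(S-1)M-62m$ on $X_0$, and $F(x^0)\le F_1(x^0)\le26m+3$. ∎

Let $x'$ be within distance $m$ of $X_0$, so that $\hat z=z$ near $x'$. A *piece* at $x'$ is the smooth function obtained by choosing an argument active at $x'$ in every maximum and minimum, and an ordering of each vector $\xi$ that is valid at $x'$. Near $x'$, the function $F$ is a continuous selection of its pieces at $x'$. Hence its Clarke subdifferential at $x'$ lies in the convex hull of their gradients [17, Proposition 4.3.1].

The next lemma is the key property of the latch. It provides one direction, chosen at a feasible point, that controls the derivatives at all nearby points, feasible or not. A dot denotes the derivative of a piece along this direction.

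**Lemma 5.2.** *Let $x\in X_0$, fix a block, and put $\tau=w_\sigma/r$. Assume that $r<200m$ or $\tau<1/20$. Then there is an admissible latch direction $u$, with $\|u\|\le4$ and $0\le\dot r\le2$, such that $\dot c\ge0$ for all pieces at all points of $\mathbb B(x,m)$. Moreover, one of the following statements holds for all those pieces:*

(I) *$\dot G\le0$ for open pieces, and $\dot G\le-1$ for closed pieces.*

(II) *$\dot G\le-10^{-5}$ for open pieces, $\dot G\le-1$ for closed pieces at points where $c>0$, and $\dot G\le9$ always.*

*Proof.* Write $e=e_\sigma$ and $\hat w=w/r$. If $r<200m$, take
$$u=(\dot r,\dot w,\dot Y)=\big(2\tau,\ \ e+\tau\hat w,\ \ e\hat w^T+\hat we^T\big).$$
Substitution in the linearization of (5.1) shows that $u$ is admissible. We have
$$\|u\|^2=3+9\tau^2,\qquad\|(\dot w,\dot Y)\|^2=3+5\tau^2,\qquad\dot s=(1+\tau)^2\ge1 .$$
The matrix $\dot Y$ vanishes outside row and column $\sigma$. Therefore, *at every point*, the open piece has
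$$\dot G=4\tau-(1+\tau^2)-2\tau=-(1-\tau)^2. \tag{5.6}$$
Also $|\dot\nu|\le3$. So the piece $40s-\nu$ of $c$ has derivative at least $37$, and a closed piece that uses it has $\dot G\le-1$. The other closed pieces have $\dot G=3\dot\nu-2\tau\le9$. This proves (II) when $1-\tau>1/250$.

If $1-\tau\le1/250$, then
$$\|(\dot w,\dot Y)-2(e,ee^T)\|^2\le10(1-\tau)\le1/25 .$$
At a point where the zero piece of $c$ is active we have $s\le\nu/40$, and so $\dot\nu\le2s/\nu+1/5\le1/4$. Thus $3\dot\nu-2\tau\le-1$, and (I) holds.

If $r=200m$ and $\tau<1/20$, replace $u$ by $u-2\tau\omega/r$. This direction is admissible and has norm at most $2$. It satisfies $\dot r=0$ and $\dot s=(1-\tau^2)(1+2\tau)\ge1$. So the estimates for $c$ and for closed pieces required in (II) remain true. The function $O-r$ is $\sqrt{10}$-Lipschitz, and the correction has norm at most $\sqrt3/10$. By (5.6), the open piece has $\dot G\le-0.9+\sqrt{30}/10<-1/3$. Hence (II) holds. ∎

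## 6. Lower bound

### 6.1. Location of the KKT points

Throughout this subsection, $x$ is an $(m,\varepsilon_0)$-KKT point of $F$ on $X_0$. Choose $g\in\partial_mF(x)$ and multipliers for which the KKT residual vector has norm at most $\varepsilon_0$.

There is a finitely supported random pair, formed by a point $x'\in\mathbb B(x,m)$ and a piece at $x'$, such that $g$ is the expected gradient of the piece at $x'$. All probabilities in this subsection refer to this pair. In the description of events, functions are evaluated at $x'$.

Let $i$ be the smallest index such that the piece selects $F_i$ with positive probability, and let $A$ be the event that it does. Outside $A$, the piece depends on stage $i$ only through the term $M-\min\{p^i,2M\}$.

If $i<S$, then on $A$ we have $0\le F_{i+1}-F_i\le\frac74M-\min\{p^i,2M\}$. Since $p^i$ is $59$-Lipschitz, we conclude that
$$p^i<2M\ \text{ throughout }\mathbb B(x,m),\quad\text{if }i<S. \tag{6.1}$$

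From now on, $j$ indexes the blocks of stage $i$. Let $\rho_j$ be the norm of the component of the residual in block $j$, so that $\sum_j\rho_j^2\le\varepsilon_0^2$. Let $\kappa\ge0$ be the multiplier of (5.2) in this stage. For every direction $d$ formed by admissible directions $d_j$ of these blocks,
$$\langle g,d\rangle+\kappa\sum_j\dot r_j\ge-\sum_j\rho_j\|d_j\|. \tag{6.2}$$

A piece of $F$ depends on lock $j$ through affine pieces of $a_j$ and $b_j$. Each of these enters with a coefficient that is zero or at most $-1/4$. Let $P_j$ be the event that one of these coefficients is nonzero.

**Lemma 6.1.** *We have $\mathbb P(P_j)\le32\rho_j$ for all $j$, and $\mathbb P(A)\ge1-32\varepsilon_0$.*

*Proof.* Let $z^*$ have entries $Q/\sqrt m$ at the positions $(l,\pi_l)$ and zeros elsewhere. It satisfies the convex constraints on the lock. So $d=(z^*-z)/Q$ is admissible, and $\|d\|\le4$.

Let $\chi$ be a piece of $a_j$ or $b_j$ with a nonzero coefficient. We claim that $\chi(z')\le2M=Q/4$. If $\chi$ enters through $G_j$, the closed argument is active, and so $b_j\le6\nu_j+22\le2M$. Otherwise $a_j\le3$ or $b_j\le p_j\le2M$, according to the term through which it enters.

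The function $\chi$ is a convex combination of the $\xi_l$ plus a constant in $[-1,1]$. Hence
$$\langle\nabla\chi,z^*\rangle=Q,\qquad\langle\nabla\chi,z\rangle\le\chi(z')+1+m^{3/2}\le Q/2 .$$
Thus $\langle\nabla\chi,d\rangle\ge1/2$. The derivative of the piece of $F$ along $d$ is therefore zero outside $P_j$ and at most $-1/8$ on $P_j$. The first claim follows from (6.2).

If $i=S$, then $\mathbb P(A)=1$. Otherwise, by (6.1), the complement of $A$ is contained in $P_m$. ∎

**Lemma 6.2.** *We have $\kappa\le C\varepsilon_0/\log m$.*

*Proof.* We may assume that (5.2) is active. The latch directions $d_j=-(1-1/r_j)\omega_j$ are admissible. They satisfy $\sum_j\dot r_j=-(B-m)\le-B/2$ and $\|d\|^2\le3\sum_jr_j^2\le600mB$. By (6.2),
$$\kappa B/2\le\langle g,d\rangle+\varepsilon_0\sqrt{600mB}. \tag{6.3}$$

Fix $x'$ and a piece, and let $h_j$ be the distance between $x'$ and $x$ in block $j$. By Lemma 5.1, $b_j(x')\ge-h_j$ and $G_j(x')\ge-63h_j$. For $j<m$, the terms that depend on latch $j$ occur only on $A$, and there are at most two of them.

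- The piece of $G_j$. With the lock frozen, its value at $\omega_j=0$ is at most $25+h_j$.
- A piece of $-c_j$, coming from $H_k$. It occurs only if $p_j\le20$. Its value is then at least $-20-h_j$ at $x'$, and at most $1$ at $\omega_j=0$.

Both terms are convex and $C$-Lipschitz in $\omega_j$. So their sum $\varphi$ satisfies
$$\langle\nabla\varphi(\omega_j'),\omega_j\rangle\ge\varphi(\omega_j')-\varphi(0)-Ch_j\ge-C(1+h_j).$$
Block $m$ contributes at most $C\|\omega_m\|\le Cm$ to the derivative along $d$. Since $\sum_jh_j\le m^{3/2}$, we get $\langle g,d\rangle\le Cm^{3/2}$. Now (6.3) gives $\kappa\le C\varepsilon_0(1/\log m+m^{-1/4})$, which implies the claim. ∎

Define
$$E_j=A\cap\{|b_j|\le1,\ c_j=0\},\qquad\lambda_j=\mathbb P\big(A\cap\{p_j<20\}\big).$$
The next lemma converts a small constant bound on $\mathbb P(E_j)$ into a bound on $\lambda_j$ of the size of the residual. Because of this, errors do not accumulate along the chain.

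**Lemma 6.3.** *If $\varepsilon_0$ is small enough and $\mathbb P(E_j)\le10^{-7}$, then $\lambda_j\le32\rho_j+2\kappa$.*

*Proof.* Suppose first that $r_j=200m$ and $\tau\ge1/20$ at $x$. Then $c_j(x)\ge2r_j-\frac32r_j=100m$, and so $c_j(x')\ge42m$. On $A\cap\{p_j<20\}$ we thus have $b_j<-1$, and the piece of $G_j$ is closed by (5.4). This event is therefore contained in $P_j$, and Lemma 6.1 applies.

Otherwise take the direction $u$ of Lemma 5.2. The terms other than $G_j$ depend on latch $j$ only through $c_j$, with nonpositive coefficients. By (6.2),
$$\mathbb E[\mathbf 1_A\dot G_j]\ge-4\rho_j-2\kappa. \tag{6.4}$$
In case (I), (5.4) and (6.4) give $\lambda_j\le4\rho_j+2\kappa$.

In case (II), a closed piece on $A\setminus(E_j\cup P_j)$ has $|b_j|\le1$, and hence $c_j>0$. So $\dot G_j\le-10^{-5}$ on all of $A\setminus(E_j\cup P_j)$. By Lemma 6.1, the left-hand side of (6.4) is at most
$$-10^{-5}(1-32\varepsilon_0)+10\,(10^{-7}+32\varepsilon_0).$$
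By Lemma 6.2, the right-hand side is at least $-C\varepsilon_0$. This is impossible for small $\varepsilon_0$. ∎

**Lemma 6.4.** *There is an absolute constant $\varepsilon_0>0$ such that, if $x$ is an $(m,\varepsilon_0)$-KKT point, then $p^S>1$ throughout $\mathbb B(x,m)$.*

*Proof.* We show by induction that
$$\lambda_j\le32\rho_j+2\kappa,\qquad j=1,\dots,m. \tag{6.5}$$
Assume this for $j\le k$, where $0\le k<m$. On $A$, let $\hat k$ be the index selected in the minimum that appears in $\Phi^i$.

Suppose that $\hat k<k$, and that $q$ of the blocks $\hat k+1,\dots,k$ have $p_j<20$. Then
$$0\le H_k-H_{\hat k}\le-10(k-\hat k)+22q+6,$$
so $q\ge(k-\hat k)/6$. Consequently
$$\sum_{j\le k}\frac{\mathbf 1\{p_j<20\}}{k+1-j}\ge\frac16 .$$
By Markov's inequality, the induction hypothesis, the Cauchy–Schwarz inequality, and Lemma 6.2,
$$\mathbb P\big(A\cap\{\hat k<k\}\big)\le6\sum_{j\le k}\frac{32\rho_j+2\kappa}{k+1-j}\le C(\varepsilon_0+\kappa\log m)\le C\varepsilon_0 .$$
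The constant does not depend on $k$.

On $E_{k+1}$ we have $|a_{k+1}|\le2$ and $|p_{k+1}|\le1$. If $\hat k=k$, the piece contains $-a_{k+1}$. If $\hat k>k$, it contains $-p_{k+1}$. In both cases $P_{k+1}$ occurs. Hence $\mathbb P(E_{k+1})\le C\varepsilon_0+32\varepsilon_0$, which is at most $10^{-7}$ for small $\varepsilon_0$. Lemma 6.3 completes the induction.

By (6.5) and Lemmas 6.1 and 6.2, the event $(A\cap\{p^i\ge20\})\setminus P_m$ has probability at least $1-C\varepsilon_0>0$. On this event the last term of (5.5) uses a constant piece, so $p^i(x')\ge M_i$. By (6.1), this forces $i=S$. Thus $p^S\ge200m$ at some point of $\mathbb B(x,m)$, and $p^S\ge200m-118m>1$ on the whole ball. ∎

### 6.2. Information obtained from the oracle

Fix $\varepsilon_0$ as in Lemma 6.4. We now draw all hidden indices independently and uniformly.

**Lemma 6.5.** *There is an $N$, bounded by a polynomial in $m$, with the following property. If a deterministic algorithm makes fewer than $Sm^2$ calls to a local oracle for $F$, then its output satisfies $p^S<1$ with probability at least $3/4$.*

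*Proof.* Regard the output as one more query. Order the $Sm$ blocks stage by stage. We disclose hidden indices as the algorithm runs, and call the first block not fully disclosed *current*. After each query we disclose at most one index $\pi_l$ of the current block, chosen below. After every $m$ queries we disclose the whole current block. Thus, when a query is made, at most $m-1$ indices of the current block are known.

Call a query *ordinary* if
$$\sqrt m\,|\hat z_{l\pi_l}|<\frac1{16m}\ \text{ for every undisclosed }\pi_l,\qquad40s<\nu\ \text{ for every undisclosed }\sigma .$$
These conditions persist near the query. In a block that is not fully disclosed, at most $m-1$ of the $\xi_l$ then lie outside $(0,1)$. So, locally, such a block has
$$c=0,\qquad p=b\in(0,1),\qquad a=\xi_{(2m)},\qquad G=3\nu+21-r .$$

Let the current block be block $k+1$ of stage $i$. Near an ordinary query we have $F_{i'}-F_i\ge M-1-M/4>0$ for $i'>i$. In stage $i$ we have $H_{k'}-H_k\ge9-6>0$ for $k'>k$. The last term of $F_i$ is constant. Therefore the germ of $F$ is determined by the disclosed indices and by the germ of $\xi_{(2m)}$ in the current block.

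Let $\theta$ be the value that $\xi_{(2m)}$ takes at the query when every undisclosed $\xi_l$ is replaced by $l/(4m)$. At most one undisclosed $l$ satisfies $|l/(4m)-\theta|<1/(8m)$. We disclose that $\pi_l$, if it exists. This choice uses only the query and the indices already disclosed.

At an ordinary query, $|\xi_{(2m)}-\theta|<1/(16m)$. Each remaining undisclosed $\xi_l$ is farther than $1/(16m)$ from $\theta$, on the same side as $l/(4m)$. These entries therefore do not affect the germ of $\xi_{(2m)}$. So the answer to an ordinary query is a function of the disclosed indices.

Consider the simulated run in which all answers are given by this function, and arbitrarily where it is undefined. It agrees with the true run up to and including the first query that is not ordinary. In the simulated run, the undisclosed indices remain independent and uniform given the past.

For a given query, at most $(48Qm^{3/2})^2$ values of an index $\pi_l$ violate the condition above, because $\|\hat z\|\le3Q$. At most $3200$ values of an index $\sigma$ do so, because $\sum_\sigma(w_\sigma+Y_{\sigma\sigma})^2\le2\nu^2$. There are $Sm(3m+1)$ indices and at most $Sm^2$ queries. By the union bound, for a suitable $N$ polynomial in $m$, all queries are ordinary with probability at least $3/4$.

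When the output is produced, the last block is not yet fully disclosed. So an ordinary output has $p^S<1$. ∎

**Theorem 6.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\delta>0$, $0<\varepsilon\le c_0L$, and $\Delta\ge C_0\varepsilon\delta$. Then there exist*

- *a dimension $n$, bounded by a polynomial in $L/\varepsilon$,*
- *a compact set $X\subset\mathbb R^n$, defined by linear and quadratic constraints that satisfy LICQ at every feasible point, and*
- *a point $x^0\in X$,*

*for which the following holds. If a randomized algorithm makes at most*
$$c_0\,\frac{L^4}{\varepsilon^4}\min\Big\{1+\frac{\Delta}{L\delta\log(L/\varepsilon)},\ \frac{L^2}{\varepsilon^2}\Big\} \tag{6.6}$$
*calls to a local oracle, then, for some $f$ satisfying A1, the probability that its output lies within distance $\delta$ of a $(\delta,\varepsilon)$-KKT point is at most $1/4$.*

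*Proof.* Let $m=\lfloor(\varepsilon_0L/(200\varepsilon))^2\rfloor$, which is at least $3$ when $c_0$ is small. Define
$$X=\frac\delta mX_0,\qquad f(x)=\frac{\varepsilon\delta}{\varepsilon_0m}\,F\Big(\frac m\delta x\Big),$$
and scale $x^0$ in the same way as $X_0$. The $(\delta,\varepsilon)$-KKT points of $f$ on $X$ correspond to the $(m,\varepsilon_0)$-KKT points of $F$ on $X_0$.

By Lemma 5.1, $f$ is $L$-Lipschitz and, for an absolute constant $C_1$,
$$f(x^0)-\min_Xf\le C_1\varepsilon\delta+C_1(S-1)L\delta\log(L/\varepsilon).$$
Take $C_0=2C_1$ and
$$S=\min\Big\{m,\ 1+\Big\lfloor\frac{\Delta}{2C_1L\delta\log(L/\varepsilon)}\Big\rfloor\Big\}.$$
Then A1 holds. For small $c_0$, the number (6.6) is less than $Sm^2$.

Fix the random seed of the algorithm. By Lemmas 6.4 and 6.5, it succeeds for at most one quarter of the choices of hidden indices. Averaging over the seed shows that, for some choice, its probability of success is at most $1/4$. ∎

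## 7. Final remarks

The aim of [1] was to protect an expensive objective function from the difficulty of known constraints. Theorem 4.1 shows that this can be done without smoothness of $f$ and without regularity of the feasible set. Theorem 6.1 shows that it has a price. For fixed $L,\Delta,\delta$, the dimension-free cost is $\Theta(\varepsilon^{-4})$, against $O(\varepsilon^{-3})$ for convex constraints, and inexact restoration attains this order. The lower bound allows infeasible queries, exact derivatives, and unlimited computation on the constraints.

Several questions are not settled here.

1. The two bounds agree up to a constant when $\Delta/(L\delta)$ is bounded. For larger values, up to $(L/\varepsilon)^2$, a factor $\log(L/\varepsilon)$ remains. Beyond that range our lower bound stops growing.
2. The dimension and the curvature of the hard sets grow as $\varepsilon\to0$. Better bounds may hold on a fixed smooth set.
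3. With function values only, our upper bound carries a factor $n$. We have not shown that its joint dependence on $n$ and $\varepsilon$ is optimal.
4. We have not bounded the computational work of the restoration phase.
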